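# A short convergence analysis of Newton-like methods with increasing order, and a correction for systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Sharma, Argyros and Kumar append $q$ corrector steps to a scheme of order $p\ge3$. They state that, for exactly one choice of four parameters, the resulting method has order $p+3q$ in $\mathbb R^m$. We analyze this method by completing a square. For a $C^3$ operator on a Banach space and a simple root, the local order is at least $p+2q$. It is at least $p+3q$ if the product defined by the second derivative at the root is associative, as it is for $m=1$. For $m\ge2$ the published statement is false: on a quadratic system in the plane, the methods of stated orders seven and ten have orders six and eight. We also give short proofs that the parameters are forced by two scalar test equations, and of the same authors' Banach space convergence theorem under its original hypotheses.

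**Keywords** Newton-like methods · Order of convergence · Local convergence · Associativity · Banach space

**Mathematics Subject Classification** 65H10 · 65J15 · 41A25

## 1 Introduction

An economical way to accelerate an iteration for a nonlinear equation is to approximate the inverse derivative once and then use the approximation several times. Let $X,Y$ be real Banach spaces, $\Omega\subseteq X$ open and convex, and $F:\Omega\to Y$ continuously differentiable. Let $x^*$ be a simple root, that is, $F(x^*)=0$ and $F'(x^*)$ has a bounded inverse. Sharma, Argyros and Kumar [5] pass from $x=x_n$ to $x_{n+1}=z^{(q)}$ by

$$
\begin{aligned}
y&=x-\alpha F'(x)^{-1}F(x),\\
z^{(0)}&=z=\varphi(x,y),\\
z^{(j+1)}&=z^{(j)}-\psi F(z^{(j)}),\qquad 0\le j<q.
\end{aligned}\tag{1}
$$

Here $x\mapsto z$ is any iteration of order $p\ge3$, and

$$
\psi=\beta A^{-1}+\gamma B^{-1}+\delta A^{-1}BA^{-1},\qquad A=F'(x),\quad B=F'(y).
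$$

We say that a map $\Phi$ has *order* $r$ if $\|\Phi(x)-x^*\|=O(\|x-x^*\|^r)$ as $x\to x^*$. For $r>1$, its iterates then converge to $x^*$ with order at least $r$ from every sufficiently close initial point.

Theorem 1 of [5] states that, in $\mathbb R^m$ and for $q=1$, method (1) has order $p+3$ if and only if

$$
\alpha=1,\qquad\beta=-1,\qquad\gamma=\tfrac32,\qquad\delta=\tfrac12.\tag{2}
$$

Theorem 2 of [5] states that these values give order $p+3q$ for every $q$. **Both statements are false for $m\ge2$, so they cannot be proved as printed.** We prove the stated orders under an associativity condition. This condition is automatic for $m=1$, and it is necessary if order $p+3$ is to hold for every $\varphi$.

The argument in [5], the only earlier one known to us, expands $A^{-1}$, $B^{-1}$, $A^{-1}B$, $B^{-1}A$ and $\psi$ with free parameters and third-derivative terms. We obtain the order from one identity instead. Under (2), $\psi B=\frac32I-A^{-1}B+\frac12(A^{-1}B)^2$, so

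$$
\psi=\bigl(I+\tfrac12D^2\bigr)B^{-1},\qquad D=I-A^{-1}B.\tag{3}
$$

Only the leading terms of $D$ and $B-I$ are then needed.

The principle that each reuse of an approximate inverse adds a fixed amount to the order is classical (see Traub [8]). Weights that are polynomials in $A^{-1}B$ occur in [4,6], and a related family of order $p+2q$ is studied in [7]. George et al. [3] establish orders of other composite methods using only low derivatives. A gap between scalar and vector order is well known for Runge–Kutta methods (see [1]), and the gap found here has the same cause. The distinction between the order of one cycle and the order along a trajectory is discussed in [2]. Our counterexample applies to both notions.

Section 2 determines the order and the parameters. Section 3 proves the Banach space theorem [5, Theorem 3] in full. Section 4 contains the counterexample, and Sect. 5 explains why the computations in [5] did not reveal the loss of order.

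Translating the variable and multiplying $F$ by a fixed invertible operator do not affect the corrections $A^{-1}F$ and $\psi F$. We therefore assume in Sects. 2–4 that

$$
x^*=0,\qquad Y=X,\qquad F'(0)=I.
$$

## 2 Convergence-I

Define a commutative product on $X$ by $u\cdot h=F''(0)(u,h)$. Before normalization, this is $F'(x^*)^{-1}F''(x^*)(u,h)$. Put

$$
L_uh=u\cdot h,\qquad N_xh=\tfrac12\bigl((x\cdot x)\cdot h-x\cdot(x\cdot h)\bigr).
$$

We write $O_k$ for a vector or operator of norm $O(\|x\|^k)$. In particular, $N_x=O_2$.

**Theorem 1** *Let $F$ be $C^3$ near the simple root $0$. Let $\varphi$ have order $p\ge3$, let $q\ge1$, and take the parameters (2).*

(i) *Method (1) has order $p+2q$, with error equation*

$$
z^{(q)}=N_x^{\,q}z+O_{p+2q+1}.\tag{4}
$$

(ii) *If the product is associative, in particular if $X=\mathbb R$, the method has order $p+3q$.*

(iii) *If the product is not associative, there is a map $\varphi$ of order $p$ for which the method with $q=1$ has no order greater than $p+2$.*

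*Proof* Taylor's theorem gives

$$
F(u)=u+\tfrac12u\cdot u+O(\|u\|^3),\qquad F'(u)=I+L_u+O(\|u\|^2).
$$

Hence, for small $x$, the operators $A$ and $B$ are invertible and

$$
y=A^{-1}\bigl(Ax-F(x)\bigr)=\tfrac12x\cdot x+O_3,\qquad B=I+\tfrac12L_{x\cdot x}+O_3,\qquad D=A^{-1}(A-B)=L_x+O_2.
$$

By (3),

$$
\psi=I+\tfrac12L_x^2-\tfrac12L_{x\cdot x}+O_3=I-N_x+O_3.
$$

So a corrector step sends any $h=O_3$ to

$$
h-\psi F(h)=(I-\psi)h+O(\|h\|^2)=N_xh+O(\|x\|^3\|h\|).\tag{5}
$$

Applying (5) $q$ times, starting from $z=O_p$, gives (i). If the product is associative, then $N_x=0$ and each application gains three orders. This gives (ii).

For (iii), suppose that $N_x=0$ for all $x$. Polarization gives $2(u\cdot k)\cdot h=u\cdot(k\cdot h)+k\cdot(u\cdot h)$. Adding $h\cdot(u\cdot k)$ to both sides shows that $3(u\cdot k)\cdot h$ is symmetric in $u,k,h$, so the product is associative. A nonassociative product therefore has $N_uh\ne0$ for some $h$ and some unit vector $u$. Take $\varphi(x,y)=\|x\|^ph$. At $x=tu$ with $t>0$, Eq. (4) reads $z^{(1)}=t^{p+2}N_uh+O(t^{p+3})$. □

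We turn to the necessity of (2). This has to be read as a statement about a class of equations, since for affine $F$ every choice with $\beta+\gamma+\delta=1$ finds the root exactly. Two scalar equations are enough.

**Theorem 2** *Consider two scalar functions with $F(0)=0$ and $F'(x)=1+ax+bx^2+O_3$, having $a\ne0$ and different values of $b/a^2$. Suppose that, for both functions, $|z|$ lies between positive multiples of $|x|^p$ near $0$, where $p\ge3$, and method (1) with $q=1$ has order $p+3$. Then (2) holds.*

*Proof* Since $z^{(1)}=(1-\psi)z+O(z^2)$, the hypotheses force $\psi=1+O_3$. Multiplying by $B$ gives

$$
(\beta+\gamma+\delta)-(\beta+2\delta)D+\delta D^2=B+O_3.\tag{6}
$$

From $y=(1-\alpha)x+\frac12\alpha ax^2+O_3$ we get

$$
\begin{aligned}
B&=1+(1-\alpha)ax+\bigl((1-\alpha)^2b+\tfrac12\alpha a^2\bigr)x^2+O_3,\\
D&=\alpha ax+\alpha\bigl((2-\alpha)b-\tfrac32a^2\bigr)x^2+O_3.
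\end{aligned}
$$

The constant and linear terms of (6) give $\beta+\gamma+\delta=1$ and $-(\beta+2\delta)\alpha=1-\alpha$. The quadratic terms then give

$$
(1-\alpha)b+\bigl(\delta\alpha^2+\alpha-\tfrac32\bigr)a^2=0.
$$

This holds for two values of $b/a^2$, so $\alpha=1$ and $\delta=\frac12$. Hence $\beta=-1$ and $\gamma=\frac32$. □

**Remark** (a) Theorems 1(ii) and 2 together give Theorems 1 and 2 of [5] for $m=1$, with the usual understanding that $x_0$ is close to the root.

(b) A scalar equation embeds in $\mathbb R^m$ as $(F(u_1),u_2,\dots,u_m)=0$, so (2) is the only candidate in every dimension. By Example 1 below, for $m\ge2$ no choice of parameters gives order $p+3$ for all $F$ and $\varphi$.

(c) In [5], the symbol $T_2^2(e_n)^2$ stands for $\frac14L_x^2$ in Eq. (6) and for $\frac14L_{x\cdot x}$ in Eq. (8). The two are then combined as like terms, which is how $N_x$ is lost.

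## 3 Convergence-II

In this section $F$ is only $C^1$, $q=1$, and the parameters are (2). Let $w_0,w,v,g_2$ be nonnegative, continuous and nondecreasing, with $w_0(0)=w(0)=0$. Let $\lambda\ge1$, and let $\varrho$ be the least positive solution of $w_0(t)=1$. Write $U(r)$ for the open ball of radius $r$ about $0$. The bounds assumed in [5] are as follows.

(A1) $\|F'(u)-I\|\le w_0(\|u\|)$ on $\Omega$.

(A2) $\|F'(u)-F'(h)\|\le w(\|u-h\|)$ and $\|F'(u)\|\le v(\|u\|)$ on $\Omega\cap U(\varrho)$.

(A3) $\|z\|\le g_2(\|x\|)\|x\|^\lambda$.

Set

$$
W(t)=\int_0^1w(\theta t)\,d\theta,\qquad V(t)=\int_0^1v(\theta t)\,d\theta,\qquad g_1(t)=\frac{W(t)}{1-w_0(t)}.
$$

With the abbreviations $\eta=g_1(t)t$, $\zeta=g_2(t)t^\lambda$, $a=w_0(t)$ and $b=w_0(\eta)$, define

$$
\begin{aligned}
E(t)&=\frac{a+b}{(1-a)(1-b)}+\frac{b}{2(1-b)}+\frac12\Bigl(1+\frac{v(\eta)}{(1-a)^2}\Bigr),\\
G(t)&=\bigl(W(\zeta)+E(t)V(\zeta)\bigr)g_2(t)t^{\lambda-1}.
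\end{aligned}
$$

**Theorem 3** *Let $0<R\le\varrho$ and $U(R)\subseteq\Omega$. Assume (A1), (A2), and (A3) for $x\in U(R)$. Suppose that $g_1(t)$, $g_2(t)t^{\lambda-1}$ and $G(t)$ are less than $1$ on $[0,R)$. Then, for $x_0\in U(R)$, the iterates are well defined, stay in $U(R)$ and converge to $0$. With $t_n=\|x_n\|$, they satisfy*

$$
\|y_n\|\le g_1(t_n)t_n,\qquad\|z_n\|\le g_2(t_n)t_n^\lambda,\qquad t_{n+1}\le G(t_n)t_n.
$$

*If $\int_0^1w_0(\theta\varrho^*)\,d\theta<1$, then $0$ is the only root in $\Omega$ of norm at most $\varrho^*$.*

*Proof* Write $F(u)=M_uu$, where $M_u=\int_0^1F'(\theta u)\,d\theta$. Let $t=\|x\|<R$. By (A1) and the Neumann series, $\|A^{-1}\|\le1/(1-a)$. Since $y=A^{-1}(A-M_x)x$ and $\|A-M_x\|\le W(t)$, we have $\|y\|\le\eta\le t$, and so $\|B^{-1}\|\le1/(1-b)$. By (A3), $\|z\|\le\zeta\le t$. Now take norms in

$$
\begin{aligned}
\psi-I&=A^{-1}(A-B)B^{-1}+\tfrac12B^{-1}(I-B)+\tfrac12(A^{-1}BA^{-1}-I),\\
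z^{(1)}&=(I-M_z)z+(I-\psi)M_zz.
\end{aligned}
$$

The first line gives $\|\psi-I\|\le E(t)$. As $\|I-M_z\|\le W(\zeta)$ and $\|M_z\|\le V(\zeta)$, the second gives $\|z^{(1)}\|\le G(t)t$. Since $G$ is nondecreasing, induction yields $t_n\le G(t_0)^nt_0\to0$.

If $u\in\Omega$ is a root with $\|u\|\le\varrho^*$, then $M_uu=0$, while $\|I-M_u\|<1$ by (A1). Hence $u=0$. □

**Remark** This contains Theorem 3 of [5]. With $c=w_0(\zeta)$, the bound used there in place of $G$ is

$$
g_3(t)=\Bigl(\frac{W(\zeta)}{1-c}+\widetilde E(t)V(\zeta)\Bigr)g_2(t)t^{\lambda-1},
$$

where

$$
\widetilde E(t)=\frac{a+b}{(1-a)(1-b)}+\frac{b+c}{2(1-b)(1-c)}+\frac1{2(1-c)}\Bigl(\frac{v(t)v(\eta)}{(1-a)(1-b)}+\frac{v(\zeta)v(\eta)}{(1-a)^2}\Bigr).
$$

The radius $\varrho_3$ of [5] is chosen so that $g_1(t)$, $g_2(t)t^{\lambda-1}$ and $g_3(t)$ are less than $1$ on $[0,\varrho_3)$. Since $0\le c<1$ and $v\ge v(0)\ge1$, termwise comparison gives $G\le g_3$. Thus $R=\varrho_3$ is admissible, and the error bounds of that theorem follow. Equation (22) of [5] prints $v(g_2(t)t)$ for the factor $v(\zeta)$, and the comparison holds with either reading.

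## 4 Examples

We take $\varphi(x,y)=y-F'(y)^{-1}F(y)$, so that $p=4$, together with the parameters (2). For $q=1$ and $q=2$ these are the methods $M_7$ and $M_{10}$ of [5].

**Example 1** Consider

$$
F(u_1,u_2)=\bigl(u_1+\tfrac12(u_1^2-u_2^2),\;u_2-u_1u_2\bigr).
$$

Identifying $\mathbb R^2$ with $\mathbb C$, we have $F(x)=x+\frac12\bar x^2$ and $u\cdot h=\bar u\bar h$. Hence $N_xh=\frac12(x^2\bar h-|x|^2h)$, that is,

$$
N_x(\mu x)=-i\,(\operatorname{Im}\mu)\,|x|^2x\qquad(\mu\in\mathbb C).
$$

The two Newton steps give $y=\frac12\bar x^2+O_3$ and $z=\frac18x^4+O_5$. For $x=re^{i\theta}$, Eq. (4) becomes

$$
z^{(q)}=\frac{(-1)^qi}{8}\,r^{4+2q}e^{i\theta}\bigl(\sin3\theta+O(r)\bigr),\tag{7}
$$

with a complex remainder that is uniform in $\theta$. So the iteration map has no order greater than $4+2q$.

The loss persists along entire sequences of iterates. Put $\sigma(x)=|\sin6\theta|$. If $\sigma(x)\ge\frac12$, then $|\sin3\theta|\ge\frac14$, and (7) shows that $z^{(q)}$ has argument $\theta\pm\frac\pi2+O(r)$. Rotation by $\frac\pi2$ leaves $\sigma$ unchanged. Hence there are $C,\varepsilon>0$ such that $\sigma(x)\ge\frac12$ and $0<r<\varepsilon$ imply

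$$
C^{-1}r^{4+2q}\le|z^{(q)}|\le Cr^{4+2q}\le\tfrac12r,\qquad\sigma(z^{(q)})\ge\sigma(x)-Cr.
$$

Choose $x_0$ with $\sigma(x_0)>\frac34$ and $0<|x_0|<\min\{\varepsilon,1/(8C)\}$. By induction, $|x_n|\le2^{-n}|x_0|$ and $\sigma(x_n)\ge\frac34-C\sum_{j<n}|x_j|\ge\frac12$. Therefore

$$
C^{-1}|x_n|^{4+2q}\le|x_{n+1}|\le C|x_n|^{4+2q}\qquad\text{for all }n.
$$

Thus $M_7$ converges with order exactly six, and $M_{10}$ with order exactly eight, from an open set of initial points whose closure contains the root. Appending the equations $u_3=\dots=u_m=0$ gives a counterexample for every $m\ge2$.

**Example 2** On the real axis, the same system reduces to $F(x)=x+\frac12x^2$. Here $B-1=y=\frac12x^2-\frac12x^3+O_4$ and $D=x-\frac32x^2+O_3$. By (3),

$$
1-\psi=\bigl(y-\tfrac12D^2\bigr)/B=x^3+O_4.
$$

The first equality in (5) now gives $z^{(q)}=\frac18x^{4+3q}+O_{5+3q}$. So the exponent in Theorem 1(ii), like that in Theorem 1(i), cannot be raised in general.

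## 5 Applications

Table 3 of [5] reports computational orders $7.000$ and $10.000$ for $M_7$ and $M_{10}$ on a discretized integral equation with up to $100$ unknowns. Theorem 1 accounts for these values. The system [5, Eq. (47)] has the form

$$
F(x)=x-\mathbf 1+\kappa(x)s,
$$

where $\mathbf 1=(1,\dots,1)^T$, the vector $s$ is fixed, and $\kappa$ is smooth and real valued.

Modulo $\mathbb Rs$ we have $F(x)\equiv x-\mathbf 1$, and the operators $A^{-1}$, $B^{-1}$ and $\psi$ act as the identity. Every substep therefore lands on the line $\mathbf 1+\mathbb Rs$. On this line,

$$
F(\mathbf 1+\tau s)=f(\tau)s,\qquad F'(\mathbf 1+\tau s)s=f'(\tau)s,\qquad\text{where } f(\tau)=\tau+\kappa(\mathbf 1+\tau s).
$$

From $x_1$ onward, the computation is thus method (1) applied to the single equation $f(\tau)=0$. Near a simple root, Theorem 1(ii) gives orders seven and ten, whatever the number of unknowns.
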